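# Semi-Discrete Optimal Transport: Hardness for Random Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing the Wasserstein distance between the uniform measure on the hypercube and a discrete measure is #P-hard. The known hard instances have carefully placed atoms, however, whereas in applications the atoms are usually samples. We prove that the problem stays hard for the simplest random instance, the quadratic transport cost between the uniform measure on $[0,1]^d$ and its own empirical measure. For every sample size polynomially related to $d$ and every $\gamma\in(0,1)$, approximating this cost to within $\exp(-d^\gamma)$ for four fifths of all samples is #P-hard under randomized reductions. Under the randomized exponential time hypothesis, attaining accuracy $d^{-K}$ for any constant fraction of the samples takes time $d^{\Omega(K/\log K)}$, while stochastic gradient descent takes time $d^{O(K)}$. Both results persist under entropic regularization. The proofs use a holomorphic approximation of the transport cost to extrapolate from random atoms to prescribed ones.

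## 1. Introduction

Semi-discrete optimal transport compares a continuous probability measure $\mu$ with a discrete measure $\nu$. In statistics and machine learning, $\mu$ typically represents a model and $\nu$ the empirical measure of a data set.

Taşkesen et al. (2021) show that the problem is #P-hard if $\mu$ is uniform on the hypercube and $\nu$ has two atoms. Their reduction encodes a knapsack constraint in the locations of the atoms and performs a binary search over their probabilities. Taşkesen et al. (2022) obtain an analogous result for discrete product measures, and Altschuler and Boix-Adserà (2022) prove that Wasserstein barycenters are NP-hard to compute. All of these are worst-case results.

On the positive side, averaged stochastic gradient descent (SGD) attains accuracy $\varepsilon$ in time polynomial in the problem size and in $1/\varepsilon$, with or without regularization (Genevay et al., 2016; Taşkesen et al., 2021). Minimax rates for related estimation problems are derived by Pooladian et al. (2023) and Genans et al. (2025). Statistical lower bounds, however, do not constrain an algorithm that knows $\mu$ explicitly.

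This leaves open whether the instances that arise from data can be solved to high accuracy. There is some reason for optimism. An empirical measure has fixed probabilities, its centered atoms are nearly orthogonal in high dimensions, and for two random atoms a linear number of digits can be computed in polynomial time (Proposition 2.4). We show that the problem is nevertheless hard on average once the number of atoms grows polynomially with the dimension. To our knowledge, no average-case hardness result for optimal transport distances was previously available.

Our strategy goes back to the random self-reduction of the permanent (Lipton, 1991). One joins a random instance to a hard one by a curve, queries points whose distribution is almost correct, and extrapolates. This has been carried out for continuous distributions by Aaronson and Arkhipov (2013), Bouland et al. (2019), Gamarnik and Kızıldağ (2021) and Movassagh (2023), among others. Their target functions are polynomials, rational functions or entire functions of the input. The unregularized transport cost, in contrast, is the optimal value of an optimization problem, and its formula changes with the combinatorics of the underlying power diagram. We therefore construct a holomorphic surrogate on the set of nearly orthogonal configurations. We must then find hard instances inside this set, with uniform probabilities and unknown dual potentials. For this purpose we adapt the parity gadget of Cai et al. (1992), whose use in counting reductions is developed by Curticapean (2024).

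We make three contributions.

i. We prove that computing the quadratic transport cost between the uniform measure on the hypercube and its empirical measure is #P-hard on average, with or without entropic regularization.

ii. We prove a conditional lower bound on the time needed for accuracy $d^{-K}$ on any constant fraction of the samples. Its exponent matches that of SGD up to a factor $O(\log K)$. Thus, even on random instances, the dependence of SGD on $1/\varepsilon$ cannot be made subpolynomial.

iii. We give a worst-case to average-case reduction for nearly orthogonal atoms that loses only a constant factor in the number of correct digits.

Section 2 states the results. Section 3 constructs the surrogate, Section 4 derives the self-reduction, and Section 5 builds the hard instances and completes the proofs.

**Notation.** We write $[N]=\{1,\dots,N\}$, $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the vector of ones and $e_i$ for the unit vectors. Multi-indices are denoted by $\beta$. Transposes of complex matrices involve no conjugation. For a distribution function $F$ we put $\bar F=1-F$, and $\Phi$ is the standard normal distribution function. For a polynomial $p$, $\|p\|_1$ is the sum of the moduli of its coefficients. All estimates are asserted for sufficiently large $d$.

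## 2. Hardness of Transport to an Empirical Measure

Let $\mu$ be the uniform measure on $[0,1]^d$, and let $\nu=\frac1N\sum_{i=1}^N\delta_{y_i}$. For $\lambda\ge0$ define

$$W_\lambda(y)=\min_{\pi\in\Pi(\mu,\nu)}\ \mathbb E_{(x,x')\sim\pi}\|x-x'\|^2+\lambda\,\mathrm{KL}(\pi\,\|\,\mu\otimes\nu),\tag{1}$$

where $\Pi(\mu,\nu)$ is the set of couplings. In particular, $W_0$ is the squared 2-Wasserstein distance. The following assumption holds throughout, except in Proposition 2.4.

**Assumption 2.1 (Parameters).** The integer $N=N(d)$ and the rational number $\lambda=\lambda(d)$ are computable in time polynomial in $d$. They satisfy $0\le\lambda\le\sqrt d/6$ and $d^\alpha\le N\le d^{1/\alpha}$ for some fixed $\alpha\in(0,1]$.

An *$(\varepsilon,\rho)$-solver* is a randomized algorithm that receives the first $d$ binary digits of each coordinate of independent samples $y_1,\dots,y_N\sim\mu$. For all large $d$, it must return a number within $\varepsilon=\varepsilon(d)$ of $W_\lambda(y)$ with probability at least $\rho$. The probability is taken over the samples and the algorithm's coins. The omitted digits affect $W_\lambda(y)$ by at most $2d\,2^{-d}$, which is negligible at the accuracies studied here.

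**Theorem 2.2 (Average-case #P-hardness).** Let $\gamma\in(0,1)$. If a polynomial-time $(\exp(-d^\gamma),4/5)$-solver exists, then every function in #P is computable in randomized polynomial time.

The randomized exponential time hypothesis (rETH) asserts that, for some $c_0>0$, no bounded-error algorithm solves 3-SAT with $v$ variables in time $O(2^{c_0v})$.

**Theorem 2.3 (Average-case price of accuracy).** Assume rETH. There are $c,K_0>0$ such that, for every $K\ge K_0$ and every $\rho>0$, no $(d^{-K},\rho)$-solver runs in time $O(d^{cK/\log K})$.

For comparison, the costs lie in $[0,d]$, so some optimal dual potential lies in $[0,d]^N$. Averaged SGD (Taşkesen et al., 2021, Sections 4 and 5), followed by a Monte Carlo evaluation of the dual objective, therefore attains accuracy $\varepsilon$ on every instance in time $\mathrm{poly}(d)/\varepsilon^2$. Theorem 2.3 excludes time $\mathrm{poly}(d)\,\varepsilon^{-o(1)}$ even for one percent of the samples. Under rETH, polynomial time thus suffices for every inverse polynomial accuracy, but not for accuracy $d^{-\omega(1)}$.

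The factor $\log K$ is inherited from a lower bound for sparse constraint satisfaction problems (Marx, 2010), and we do not know whether it can be removed. We also make no claim about regularizers other than the entropic one.

The next result, proved in Appendix B, shows that both theorems would fail for two atoms.

**Proposition 2.4 (Two random atoms).** For $N=2$ and $\lambda=0$ there is a deterministic polynomial-time $(2^{-d/2},1-o(1))$-solver.

We begin by normalizing the problem. Let $X\in\mathbb R^d$ have independent components that are uniform on $[-\sqrt3,\sqrt3]$. Independently of $X$, let $\xi_1,\dots,\xi_N$ be independent Gumbel variables with mean zero and scale $6\lambda/\sqrt d\in[0,1]$. For $A\in\mathbb R^{N\times d}$ define

$$H(A,\phi)=\mathbb E\max_{i\in[N]}\,(\phi+AX+\xi)_i,\qquad M(A)=\min_{\mathbf 1^\top\phi=0}H(A,\phi).\tag{2}$$

The function $H(A,\cdot)$ is convex, 1-Lipschitz for the maximum norm, and bounded below by $\max_i\phi_i$. Hence the minimum is attained.

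**Lemma 2.5 (Normal form).** If $A$ has the rows $\sqrt{12/d}\,(y_i-\frac12\mathbf 1)^\top$, then

$$W_\lambda(y)=\frac d{12}+\frac1N\sum_{i=1}^N\|y_i-\tfrac12\mathbf 1\|^2+\lambda\log N-\frac{\sqrt d}6M(A).\tag{3}$$

*Proof.* By duality (Taşkesen et al., 2021, Section 3), $W_\lambda(y)$ is the supremum over $\phi\in\mathbb R^N$ of

$$\frac1N\sum_i\phi_i-\mathbb E_{x\sim\mu}\,\lambda\log\Big(\frac1N\sum_i e^{(\phi_i-\|x-y_i\|^2)/\lambda}\Big),$$

where the integrand is $\max_i(\phi_i-\|x-y_i\|^2)$ if $\lambda=0$. Recall that $\log\sum_ie^{u_i}$ is the expected maximum of the $u_i$ after adding independent centered Gumbel variables of unit scale. Expand the squares around $\frac12\mathbf 1$, absorb $\|y_i-\frac12\mathbf 1\|^2$ into $\phi_i$, and put $X=\sqrt{12}(x-\frac12\mathbf 1)$. Rescaling $\phi$ and using $H(A,\phi+t\mathbf 1)=H(A,\phi)+t$ gives (3). ∎

## 3. Holomorphic Approximation of the Transport Cost

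A matrix $A\in\mathbb C^{N\times d}$ is *$\eta$-incoherent* if all entries of $AA^\top-I$ have modulus at most $\eta^2$ and every row of $A$ has $\ell_4$-norm at most $\eta$. This definition allows $N$ to be much larger than $d$. From now on we set

$$L=\lfloor d^{\alpha/1000}\rfloor,\qquad\sigma=L^{-20},$$

and we note that $L^2\le N\le e^{L/2}$.

**Proposition 3.1 (Holomorphic surrogate).** On the set of $\sigma$-incoherent complex matrices there is a function $Q$ with $|Q|\le72L$ that is a uniform limit of polynomials with real coefficients. For every real $\sigma$-incoherent $A$, the following hold.

(i) We have $|M(A)-Q(A)|\le e^{-L}$.

(ii) If $e^{-L/8}\le r\le\sigma/2$, then the set of all $\phi$ with $\mathbf 1^\top\phi=0$ and $H(A,\phi)\le M(A)+r^2/(100LN)$ has diameter at most $2r$ in the maximum norm.

We first approximate $H$ by a polynomial and then optimize over the potentials.

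### 3.1. A Truncated Gram–Charlier Series

The product formula for the hyperbolic sine shows that

$$\ell(t):=\log\mathbb Ee^{tX_1}=\frac{t^2}2-\frac{t^4}{20}+\cdots\tag{4}$$

is an even power series whose coefficient of $t^{2r}$ has modulus $(3/\pi^2)^r\zeta(2r)/r\le1$.

Let $A$ be $\sigma$-incoherent, and let $\phi\in\mathbb C^N$ satisfy $\|\phi\|_\infty\le\sigma$. Write

$$\Psi(t)=e^{-t^\top t/2}\,\mathbb Ee^{t^\top(\phi+AX)}=\sum_\beta b_\beta t^\beta .$$

Each $b_\beta$ is a polynomial in $(A,\phi)$ with real coefficients. Moreover, $b_0=1$, $b_{e_i}=\phi_i$ and $\partial b_\beta/\partial\phi_i=b_{\beta-e_i}$.

Hölder's inequality gives $|\sum_ja_{i_1j}\cdots a_{i_kj}|\le\sigma^k$ for $k\ge4$. Hence $\log\Psi$ is majorized coefficientwise by $\sum_{k\ge1}(\sigma\sum_it_i)^k$. The series $\exp(x/(1-x))$ has nonnegative coefficients and takes the value $e$ at $x=1/2$. Therefore

$$|b_\beta|\le3\,(2\sigma)^{|\beta|}\,|\beta|!/\beta!.\tag{5}$$

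Let $Z$ be a standard normal vector in $\mathbb R^N$ independent of $\xi$, and put $z=L^{-2}$. For a bounded measurable $f:\mathbb R^N\to\mathbb R$, define $\tilde f(v)=\mathbb Ef(v+Z+\xi)$ and

$$\mathcal E[f]=\sum_{|\beta|\le L^3}b_\beta\,\partial^\beta\tilde f(0),\qquad\|f\|_*=\sum_\beta|\partial^\beta\tilde f(0)|\frac{z^{|\beta|}}{\beta!}.$$

The seminorm $\|\cdot\|_*$ is multiplicative on products of functions that depend on disjoint sets of coordinates. As $2\sigma L^3\le z$, the bound (5) implies

$$|\mathcal E[f]|\le3\|f\|_*.\tag{6}$$

Let $F$ be the distribution function of $Z_1+\xi_1$, and set $s_1=12L$.

**Lemma 3.2 (Half-lines).** For $0\le s\le s_1$ we have $\sum_{r\ge1}|F^{(r)}(s)|z^r/r!\le\bar F(s)/2$. Consequently,

$$\|\mathbb 1_{u_i\le s}\|_*\le1-\tfrac12\bar F(s),\qquad\|\mathbb 1_{u_i>s}\|_*\le\tfrac32\bar F(s).$$

*Proof.* The identity $\Phi'(v+t)=\Phi'(v)e^{-vt-t^2/2}$ yields

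$$\sum_{r\ge1}|\Phi^{(r)}(v)|\frac{z^r}{r!}\le z\,\Phi'(v)\,e^{|v|z+z^2/2}.$$

If $|v|\le14L$, the right-hand side is at most $\bar\Phi(v)/4$, because $\Phi'(v)\le(1+|v|)\bar\Phi(v)$. If $|v|>14L$, it is at most $\Phi'(14L-1)\le\bar F(s)/4$, because $\bar F(s)\ge\mathbb P(\xi_1\ge-L)\,\bar\Phi(13L)$. Put $v=s-\xi_1$ and take expectations. ∎

For real $(A,\phi)$ as above, write $U=\phi+AX+\xi$. The bounds $\mathbb Ee^{tX_1}\le e^{t^2/2}$ and $\mathbb Ee^{\xi_1/2}\le1.4$ give $\mathbb Ee^{U_i/2}\le2$, and the same holds for $Z_1+\xi_1$. Thus

$$\max\{\mathbb P(U_i>s),\ \bar F(s)\}\le2e^{-s/2}.\tag{7}$$

Define $s_0$ by $N\bar F(s_0)=8L$. Then $0<s_0<s_1$, by (7) and because $\bar F(0)$ is bounded away from zero while $L/N\to0$.

**Lemma 3.3 (Distribution of the maximum).** For real $(A,\phi)$ as above and $s\in[s_0,s_1]$,

$$\big|\mathbb P(\max_iU_i\le s)-\mathcal E[\mathbb 1_{\max_iu_i\le s}]\big|\le e^{-5L}.$$

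*Proof.* We first treat a nonempty set $I$ of at most $m=200L$ coordinates. The characteristic function of $(\phi+AX)_I$ is $\chi(\omega)=e^{-\|\omega\|^2/2}\Psi(\mathrm i\omega)$, where $\omega\in\mathbb R^I$ is extended by zeros. Let $\chi_0$ be obtained by truncating $\Psi$ at degree $L^3$. Then $\chi_0$ is the Fourier transform of the signed density obtained by applying $\sum b_\beta(-\partial)^\beta$ to the standard normal density on $\mathbb R^I$. Here the sum runs over all $\beta$ supported on $I$ with $|\beta|\le L^3$.

By (5), the degree $k$ part of $\Psi(\mathrm i\omega)$ has modulus at most $3(2\sigma\|\omega\|_1)^k\le3(\|\omega\|/(4L^2))^k$. For $\|\omega\|\le L^2$ this gives

$$|\chi(\omega)-\chi_0(\omega)|\le4^{-L^3}e^{-\|\omega\|^2/2},$$

and for $\|\omega\|>L^2$ it gives

$$|\chi_0(\omega)|\le4(\|\omega\|/L^2)^{L^3}e^{-\|\omega\|^2/2}\le4e^{-\|\omega\|^2/4}.$$

To bound $\chi$, put $v=A^\top\omega$. Incoherence implies $\|v\|^2\ge(1-m\sigma^2)\|\omega\|^2\ge\|\omega\|^2/2$ and $v_j^2\le\|\omega\|^2/L^4$. The inequality $|\sin x|/|x|\le(1+x^2/3)^{-1/2}$ and the concavity of $\log(1+x)$ then show that

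$$|\chi(\omega)|\le\prod_j(1+v_j^2)^{-1/2}\le\big(1+\|\omega\|^2/L^4\big)^{-L^4/4}.$$

The integrals of $|\chi|$ and $|\chi_0|$ over $\|\omega\|>L^2$ are therefore $e^{-\Omega(L^4)}$, since the dimension $|I|\le200L$ contributes only a factor $e^{O(L\log L)}$. By Fourier inversion, the true and the signed density differ by at most $e^{-L^3}$ everywhere. This bound survives convolution with the law of $\xi_I$.

Now let $\Sigma_l(u)=\sum_{|I|=l}\prod_{i\in I}\mathbb 1_{s<u_i\le s_1}$, and put $S_l=\mathbb E\Sigma_l(U)$ and $S_l'=\mathcal E[\Sigma_l]$. Integrating the densities over the boxes $(s,s_1]^I$ gives

$$|S_l-S_l'|\le(Ns_1)^me^{-L^3}\le e^{200L^2-L^3}\qquad(l\le m).$$

Lemma 3.2 implies $\|\mathbb 1_{s<u_i\le s_1}\|_*\le3\bar F(s)\le24L/N$. By (6),

$$|S_l'|\le3(24L)^l/l!\le3e^{-l}\qquad(l\ge m).$$

The function $f_s=\sum_{l=0}^N(-1)^l\Sigma_l$ indicates that no coordinate lies in $(s,s_1]$. The Bonferroni inequalities yield

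$$|\mathbb Ef_s(U)-\mathcal E[f_s]|\le\sum_{l<m}|S_l-S_l'|+S_m+\sum_{l\ge m}|S_l'|\le e^{-100L}.$$

Finally, consider the nonnegative function $f_s-\mathbb 1_{\max_iu_i\le s}$. Its expectation at $U$ is at most $2Ne^{-6L}$ by (7). Expanding $f_s=\prod_i(\mathbb 1_{u_i\le s}+\mathbb 1_{u_i>s_1})$ shows that its seminorm is at most $(1+\frac32\bar F(s_1))^N-1\le6Ne^{-6L}$. The claim follows from (6) and $N\le e^{L/2}$. ∎

### 3.2. Optimizing the Potentials

*Proof of Proposition 3.1.* Consider the clipped maximum

$$f(u)=s_1-\int_{s_0}^{s_1}\mathbb 1_{\max_iu_i\le s}\,\mathrm ds,$$

and define $g=\tilde f$ and the polynomial $P(A,\phi)=\mathcal E[f]$. Lemma 3.2 gives $\|f\|_*\le24L$. Hence $|P|\le72L$ whenever $A$ is $\sigma$-incoherent and $\|\phi\|_\infty\le\sigma$.

For real arguments, Lemma 3.3 gives $|\mathbb Ef(U)-P|\le12Le^{-5L}$. Clipping at $s_1$ changes the expected maximum by at most $4Ne^{-6L}$. Lemmas 3.2 and 3.3 also show that

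$$\mathbb P(\max_iU_i\le s_0)\le e^{-5L}+3(1-4L/N)^N\le4e^{-4L}.$$

By the Cauchy–Schwarz inequality, clipping at $s_0$ thus changes the expected maximum by at most $2e^{-2L}(\mathbb E(s_0-U_1)^2)^{1/2}=O(Le^{-2L})$. Consequently,

$$|H(A,\phi)-P(A,\phi)|\le e^{-L}.\tag{8}$$

Next, we examine the derivatives of $g$. By symmetry, $\nabla g(0)$ is a multiple of $\mathbf 1$, and $\nabla^2g(0)$ acts on $\mathbf 1^\perp$ as multiplication by $a=\partial_1^2g(0)-\partial_1\partial_2g(0)$. Since $g(v)=s_1-\int_{s_0}^{s_1}\prod_iF(s-v_i)\,\mathrm ds$, integration by parts and the Cauchy–Schwarz inequality give

$$a\ge N\int_{s_0}^{s_1}(F')^2F^{N-2}\,\mathrm ds-F'(s_1)\ge\frac{4\big(F(s_1)^{N/2}-F(s_0)^{N/2}\big)^2}{Ns_1}-L^2e^{-6L}\ge\frac1{12LN}.$$

For $k\le L^3$, the definition of the seminorm gives a bound of the type introduced by Bentkus (1990):

$$\sum_{i_1,\dots,i_k}|\partial_{i_1}\cdots\partial_{i_k}g(0)|\le k!\,z^{-k}\|f\|_*\le24L^{5k+1}.$$

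By symmetry, fixing $i_1$ divides this sum by exactly $N$. Differentiation with respect to $\phi$ yields

$$\partial_iP=\sum_{|\beta|\le L^3-1}b_\beta\,\partial^\beta\partial_ig(0),\qquad\partial_i\partial_jP=\sum_{|\beta|\le L^3-2}b_\beta\,\partial^\beta\partial_i\partial_jg(0).$$

We insert (5) and sum geometric series with ratio $2\sigma L^5$. As the terms with $|\beta|=1$ vanish at $\phi=0$, we obtain

$$\|\nabla_\phi P(A,0)-\nabla g(0)\|_\infty=O\Big(\frac\sigma{L^4N}\Big),\qquad\|\nabla_\phi^2P(A,\phi)-\nabla^2g(0)\|_{\infty\to\infty}=O\Big(\frac1{L^4N}\Big).\tag{9}$$

These bounds also hold for complex arguments.

Let $\mathcal D=\{\phi\in\mathbb C^N:\mathbf 1^\top\phi=0,\ \|\phi\|_\infty\le\sigma\}$, and consider the map

$$\phi\mapsto\phi-a^{-1}\big(I-\tfrac1N\mathbf 1\mathbf 1^\top\big)\nabla_\phi P(A,\phi).$$

By (9), it is $\frac12$-Lipschitz on $\mathcal D$ for the maximum norm and sends $0$ to a point of norm at most $\sigma/4$. Its iterates starting from $0$ are polynomials in $A$ with real coefficients. They converge, uniformly in $A$, to a fixed point $\phi^\sharp(A)$ of norm at most $\sigma/2$. We define $Q(A)=P(A,\phi^\sharp(A))$.

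Now let $A$ be real. Then $\phi^\sharp$ is a real stationary point of $P(A,\cdot)$ on $\mathbf 1^\perp$. By (9), this function is $(a/2)$-strongly convex on the real points of $\mathcal D$. For real $\phi\in\mathbf 1^\perp$ with $\|\phi-\phi^\sharp\|_\infty=r$, the estimate (8) therefore gives

$$H(A,\phi)-H(A,\phi^\sharp)\ge\frac{ar^2}4-2e^{-L}>\frac{r^2}{100LN}.$$

By the convexity of $H(A,\cdot)$, the same lower bound holds at distances larger than $r$. This proves (ii). It also shows that the minimum in (2) is attained in $\mathcal D$, so (i) follows from (8). ∎

## 4. Reduction from Prescribed to Random Atoms

We now rotate a random matrix into a prescribed one. Rotation preserves incoherence even for angles whose imaginary part is of order $\log d$. This is the reason why extrapolation loses only a constant factor in the number of digits.

**Proposition 4.1 (Random self-reduction).** Suppose that an $(\varepsilon,\rho)$-solver is available, and let $J\in\mathbb N$ satisfy $\max\{\varepsilon,e^{-L}\}\le(Nd)^{-5J}$. Given a rational $d^{-1/15}$-incoherent matrix $B$, one can compute a number within $d^{-J/50}$ of $M(B)$ with probability at least $2^{-O(J)}$, using $O(J)$ solver calls and polynomial additional time. If $\rho=4/5$, the probability is at least $0.55$. The constants may depend on $\rho$, but the degree of the polynomial depends on neither $\rho$ nor $J$.

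*Proof.* Let $A$ have independent entries that are uniform on $[-\sqrt{3/d},\sqrt{3/d}]$. This is the law of the matrix in Lemma 2.5. By Hoeffding's inequality, with probability $1-o(1)$ the matrix $A$ is $d^{-1/15}$-incoherent and all entries of $AB^\top$ have modulus at most $d^{-2/15}$. Call this event $\mathcal G$, and define

$$A_\theta=A\cos\theta+B\sin\theta,\qquad R=\lfloor d^{1/25}\rfloor.$$

We first approximate $M(A_\theta)$ on the event $\mathcal G$. If $w=e^{\mathrm i\theta}$ lies in the annulus $1/R\le|w|\le R$, then $|\cos\theta|,|\sin\theta|\le R$. The identity

$$A_\theta A_\theta^\top-I=\cos^2\theta\,(AA^\top-I)+\sin^2\theta\,(BB^\top-I)+\cos\theta\sin\theta\,(AB^\top+BA^\top)$$

and the triangle inequality show that $A_\theta$ is $2Rd^{-1/15}$-incoherent. As $2Rd^{-1/15}\le d^{-1/50}\le\sigma$, the function $q(w)=Q(A_\theta)$ is well defined. It is continuous on the annulus, holomorphic in its interior and real on the unit circle.

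Let $\Omega(w)=(w+w^{-1}-2)^J$. Cauchy's formula on the boundary of the annulus gives

$$q(w)=\frac1{2\pi\mathrm i}\oint\frac{q(\zeta)}{\Omega(\zeta)}\,\frac{\Omega(\zeta)-\Omega(w)}{\zeta-w}\,\mathrm d\zeta+\frac{\Omega(w)}{2\pi\mathrm i}\oint\frac{q(\zeta)}{\Omega(\zeta)(\zeta-w)}\,\mathrm d\zeta.$$

The first term is a trigonometric polynomial in $\theta$ of degree at most $J$. We have $|\Omega(\zeta)|\ge(R/2)^J$ on the boundary, and $|\Omega(w)|\le\theta^{2J}$ for real $\theta$. So the second term has modulus at most $144L(2\theta^2/R)^J$ for real $\theta$.

Take real parts, substitute $\theta=2\arctan t$, and multiply by $(1+t^2)^J$. By Proposition 3.1(i), we obtain a real polynomial $p$ of degree at most $2J$ with

$$\big|(1+t^2)^JM(A_{2\arctan t})-p(t)\big|\le144L(16t^2/R)^J+2^Je^{-L}\qquad(0\le t\le1).\tag{10}$$

Next we describe the queries. Put $\delta=1/(Nd^2)$, $t_j=\delta j/m$ and $\theta_j=2\arctan t_j$ for $j\in[m]$, where $m=O(J)$ is chosen below. The entries of $A_{\theta_j}$ are independent and uniform on slightly shrunken and shifted intervals. The law of each entry is within total variation distance $O(\delta\sqrt d)$ of that of the corresponding entry of $A$. Thus the laws of $A_{\theta_j}$ and $A$ are within distance $O(d^{-1/2})$.

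We run the solver on the atoms corresponding to $A_{\theta_j}$, counting a failure if they leave the hypercube. Each call succeeds with probability at least $\rho-o(1)$. Through (3), a successful call yields $M(A_{\theta_j})$ to within $(Nd)^{-5J}\le(\delta^2/R)^J$. On $\mathcal G$, it therefore yields a rational number $v_j$ with

$$|v_j-p(t_j)|\le\eta:=145L(16\delta^2/R)^J.$$

Only finite precision is needed here. With probability $1-o(1)$, the first $O(d)$ digits of the entries of $A$ determine all solver inputs. The outputs may be projected onto $[0,d]$ and rounded to $d$ digits.

We apply Lemma A.1 to the polynomial $x\mapsto p(\delta x)$ in one of two ways.

*Case I (arbitrary $\rho$).* Take $m=\lceil4(2J+1)/\rho\rceil$. The expected fraction of successful calls is at least $3\rho/4$. Hence, with probability at least $\rho/2$, at least $\rho m/4\ge2J+1$ calls succeed. We choose $2J+1$ nodes at random and interpolate. With probability at least $2^{-m}\rho/3$, the event $\mathcal G$ holds and all chosen calls are successful. Lemma A.1(i) then bounds the interpolation error.

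*Case II ($\rho=4/5$).* Take $m=20(J+1)$. By Markov's inequality, with probability at least $5/9-o(1)$ the event $\mathcal G$ holds and at most $9(J+1)$ calls fail. Lemma A.1(ii) then applies.

In either case we obtain a polynomial $\hat p$ with

$$|\hat p(1)-p(1)|\le\delta^{-2J}\,200^m\eta=145L\cdot200^m(16/R)^J.$$

At $t=1$ we have $A_{2\arctan t}=B$. By (10), the output $2^{-J}\hat p(1)$ differs from $M(B)$ by at most $L\,(O(1)/R)^J\le d^{-J/50}$. ∎

## 5. Counting with Nearly Orthogonal Atoms

A *tiling instance* of size $(\kappa,n)$ consists of a connected loopless 4-regular multigraph on $\kappa$ vertices, called sites, and a list of at most $n$ tiles for each site. A tile assigns a label in $[n]$ to each of the four edges at its site. Lists may contain repetitions. A *tiling* selects one list entry per site such that the two labels assigned to each edge agree. We denote the number of tilings by $T$, so that $T\le n^\kappa$.

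**Proposition 5.1 (Counting tilings).** Let a tiling instance satisfy $\kappa\le n\le L^{1/3}$. In time polynomial in $d$, and with probability $1-o(1)$, one can construct $32\kappa$ rational $d^{-1/15}$-incoherent matrices with the following property. The number $T$ is computable in polynomial time from the values of $M$ at these matrices, given to within $(Nd)^{-41\kappa}$.

### 5.1. The Parity Construction

A *spin* is a pair consisting of an edge and a label. There are $2\kappa n$ spins. For each spin $s$ we reserve two *special* rows, indexed by $(s,+)$ and $(s,-)$.

Let $q=\lfloor d^{1/4}\rfloor^2$. In the background matrix $B_0\in\mathbb R^{N\times d}$, each special row has the entry $q^{-1/2}$ in $q$ columns of its own. The other rows share one further block of $q$ columns, in which their entries are independent random signs times $q^{-1/2}$. All remaining entries vanish. By Hoeffding's inequality, with probability $1-o(1)$ the inner products of distinct rows have modulus at most $d^{-2/15}$. We fix such a $B_0$.

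The tiles are encoded in two matrices $\Gamma^+$ and $\Gamma^-$, supported on columns that $B_0$ does not use. Every list entry determines four distinct spins $s_1,\dots,s_4$. For each of the eight vectors $\varsigma\in\{\pm1\}^4$ with $\prod_k\varsigma_k=1$, the entry contributes to $\Gamma^+$ the column

$$\sum_{k=1}^4\varsigma_k\,(e_{(s_k,+)}-e_{(s_k,-)}).$$

The matrix $\Gamma^-$ is defined in the same way, except that at one fixed site $x_0$ we use the vectors with $\prod_k\varsigma_k=-1$.

The construction uses at most $(4\kappa n+1)q+8\kappa n\le d$ columns. The special rows of $B_0$ are orthonormal, and adding $\tau\Gamma^\pm$ changes only the special block of the Gram matrix, by $\tau^2\Gamma^\pm(\Gamma^\pm)^\top$. It follows that $B_0+\tau\Gamma^\pm$ is $d^{-1/15}$-incoherent for all complex $\tau$ with $|\tau|\le1/d$. We abbreviate

$$H_0=H(B_0,\cdot),\qquad H^\pm_\tau=H(B_0+\tau\Gamma^\pm,\cdot).$$

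The function $H_0$ is symmetric in the special coordinates. It is also smooth in them, because each is perturbed by $q$ independent uniform variables on $[-w,w]$ with $w=\sqrt{3/q}$. Differentiating an average over one such variable produces a central difference divided by $2w$, which multiplies the Lipschitz constant by at most $1/w\le\sqrt d$. Hence, for $\beta$ supported on the special coordinates with $|\beta|\le q$,

$$\partial^\beta H_0\text{ exists and is }d^{|\beta|/2}\text{-Lipschitz for the maximum norm}.\tag{11}$$

A tiling $S$ uses $2\kappa$ spins, one per edge. We associate with it the derivative

$$D_S(\phi)=\prod_{s\text{ used by }S}\big(\partial_{(s,+)}-\partial_{(s,-)}\big)^2H_0(\phi),$$

which is $d^{3\kappa}$-Lipschitz by (11). We call $\phi$ *balanced* if $\phi_{(s,+)}=\phi_{(s,-)}$ for all spins $s$.

**Lemma 5.2 (Cancellation).** Let $c_\kappa=2(-48/5)^\kappa$. For balanced $\phi$ and $\tau>0$,

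$$\Big|H^+_\tau(\phi)-H^-_\tau(\phi)-c_\kappa\tau^{4\kappa}\sum_{\text{tilings }S}D_S(\phi)\Big|\le2d^{7\kappa}\tau^{4\kappa+1}.$$

*Proof.* Write $\Gamma^\pm X=\sum_sV^\pm_s(e_{(s,+)}-e_{(s,-)})$, and define

$$h(v)=H_0\Big(\phi+\sum_sv_s(e_{(s,+)}-e_{(s,-)})\Big).$$

Then $H^\pm_\tau(\phi)=\mathbb Eh(\tau V^\pm)$. As $\|\Gamma^\pm X\|_1\le d$, Taylor's theorem and (11) show that $H^\pm_\tau(\phi)$ is within $d^{2\kappa}(\tau d)^{4\kappa+1}$ of

$$\sum_{|\beta|\le4\kappa}\tau^{|\beta|}\,\partial^\beta h(0)\cdot[t^\beta]\,\mathbb Ee^{t^\top V^\pm},$$

where $[t^\beta]$ extracts a coefficient. Since $\phi$ is balanced, $h$ is even in each variable. So only monomials that are even in every variable contribute.

The sum of $\varsigma^\beta$ over the eight sign vectors with product $\pm1$ equals $8$ if all four exponents are even, $\pm8$ if all four are odd, and $0$ otherwise. A tile with spins $s_1,\dots,s_4$ contributes $\sum_\varsigma\ell(\sum_k\varsigma_kt_{s_k})$ to the logarithm of the moment generating function. Therefore

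$$\log\mathbb Ee^{t^\top V^\pm}=E(t)+\sum_{x\ne x_0}O_x(t)\pm O_{x_0}(t).$$

Here $E$ is even in every variable and has no constant term. Each monomial of $O_x$ involves exactly the four spins of one tile at $x$, all with odd exponents. By (4), the degree four part of $O_x$ is

$$-\frac{8\cdot4!}{20}\sum_{\text{tiles at }x}t_{s_1}t_{s_2}t_{s_3}t_{s_4}.$$

The difference of the two moment generating functions equals

$$2e^{E}\sum_{(j_x):\ j_{x_0}\text{ odd}}\ \prod_x\frac{O_x^{j_x}}{j_x!}.$$

In the term indexed by $(j_x)$, the total degree in the spins of an edge $\{x,x'\}$ has the parity of $j_x+j_{x'}$. As the multigraph is connected, a monomial that is even in every variable can occur only if all $j_x$ are odd. Its degree is then at least $4\kappa$.

At degree exactly $4\kappa$, all $j_x$ equal one, and the monomial arises from choosing one tile per site, with coefficient $c_\kappa$. It is even in every variable precisely when this choice is a tiling $S$. In that case the corresponding derivative of $h$ is $D_S(\phi)$. ∎

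By symmetry and convexity, $H_0$ has a minimizer $\phi^0$ on $\mathbf 1^\perp$ whose special coordinates are all equal. We will not need to compute it.

**Lemma 5.3 (Common factor).** There is a number $D_0$, independent of the tile lists, such that $|D_0|\ge N^{-12\kappa}$ and $D_S(\phi^0)=D_0$ for every tiling $S$.

*Proof.* Adding a multiple of $\mathbf 1$ to $\phi^0$ does not affect derivatives of $H_0$, so we may assume that its special coordinates vanish. The special coordinates of $\phi^0+B_0X+\xi$ are then independent of each other and of the rest. They have a common distribution function $F_*$ with mean zero and variance at most $3$. Let $F_o$ be the distribution function of the maximum of the other coordinates.

As a function of the special potentials,

$$H_0(\phi)=\int_{\mathbb R}\Big(\mathbb 1_{t\ge0}-F_o(t)\prod_{i\text{ special}}F_*(t-\phi_i)\Big)\,\mathrm dt.$$

Differentiation shows that $D_S(\phi^0)$ equals

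$$D_0=-\int_{\mathbb R}\big(2F_*F_*''-2(F_*')^2\big)^{2\kappa}\,F_*^{4\kappa n-4\kappa}\,F_o\,\mathrm dt.$$

The integrand is nonnegative because $2\kappa$ is even.

Let $G=F_*^{4\kappa n-1}F_o$. The optimality of $\phi^0$ means that each special coordinate is the largest one with probability $1/N$, that is, $\int G\,\mathrm dF_*=1/N$. Choose $t_0$ with $G(t_0)=1/(2N)$. Since $G\le F_*$ and $\int G\,\mathrm dF_*\le G(t_0)+\bar F_*(t_0)$, we have

$$\frac1{2N}\le F_*(t_0)\le1-\frac1{2N}.$$

Put $\psi=-\log F_*$ on $[t_0,\infty)$. Then $\psi(t_0)\ge1/(2N)$. Chebyshev's inequality gives first $t_0\ge-N$ and then $\psi(t_0+2N)\le6/N^2$. Consequently,

$$2N\int_{t_0}^{t_0+4N}|\psi''|\,\mathrm dt\ge\psi(t_0)-2\psi(t_0+2N)+\psi(t_0+4N)\ge\frac1{4N}.$$

The average of $|2F_*F_*''-2(F_*')^2|=2F_*^2|\psi''|$ over $[t_0,t_0+4N]$ is thus at least $1/(64N^5)\ge N^{-6}$. On this interval we also have $F_*^{4\kappa n-4\kappa}F_o\ge G\ge1/(2N)$. Jensen's inequality now gives $|D_0|\ge N^{-12\kappa}$. ∎

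*Proof of Proposition 5.1.* Write $\Lambda=Nd$, $D=c_\kappa D_0$, $r=\Lambda^{-20\kappa}$ and $\tau_0=\Lambda^{-50\kappa}$. Note that $\kappa^2\log\Lambda=o(L)$. The function

$$\Delta(\tau)=Q(B_0+\tau\Gamma^+)-Q(B_0+\tau\Gamma^-)$$

is holomorphic and bounded by $144L$ on $|\tau|<1/d$. We will show that its Taylor coefficient $\Delta_{4\kappa}$ of order $4\kappa$ is close to $DT$.

Let $0<\tau\le\tau_0$. Exchanging $(s,+)$ with $(s,-)$ for all spins simultaneously negates $\Gamma^\pm X$, which has a symmetric law. So $H^\pm_\tau$ is invariant under this exchange, and by convexity it has a balanced minimizer $\phi^\pm$ on $\mathbf 1^\perp$.

As $|H^\pm_\tau-H_0|\le\tau d$, we have $H_0(\phi^\pm)\le M(B_0)+2\tau d$. Proposition 3.1(ii) therefore gives $\|\phi^\pm-\phi^0\|_\infty\le2r$. In addition,

$$(H^+_\tau-H^-_\tau)(\phi^+)\le M(B_0+\tau\Gamma^+)-M(B_0+\tau\Gamma^-)\le(H^+_\tau-H^-_\tau)(\phi^-).$$

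Combining these facts with Lemmas 5.2 and 5.3 and Proposition 3.1(i), we find

$$|\Delta(\tau)-DT\tau^{4\kappa}|\le\tau^{4\kappa}\big(2r|c_\kappa|n^\kappa d^{3\kappa}+2d^{7\kappa}\tau\big)+2e^{-L}\le\tau_0^{4\kappa}\Lambda^{-16\kappa}.\tag{12}$$

We next record how to extract the coefficient. Let $0<h\le\Lambda^{-6}$, and suppose that $\Delta$ is known to within $h^{4\kappa}\Lambda^{-16\kappa}$ at the nodes $hj/(8\kappa)$, $j\in[8\kappa]$. By Cauchy's estimates, $\Delta$ is within $288L(hd)^{8\kappa}$ of its Taylor polynomial of degree $8\kappa-1$ on $[0,h]$. By Lemma A.1(i), the coefficient of $\tau^{4\kappa}$ in the polynomial interpolating the given values differs from $\Delta_{4\kappa}$ by at most

$$22^{8\kappa}\big(\Lambda^{-16\kappa}+288L(hd^2)^{4\kappa}\big)\le\Lambda^{-15\kappa}.$$

We use this observation twice. Taking $h=\tau_0$ and the values $DT\tau^{4\kappa}$, we deduce from (12) that $|\Delta_{4\kappa}-DT|\le\Lambda^{-15\kappa}$. Taking $h=\Lambda^{-6}$, we see that $16\kappa$ values of $M$, each given to within $\Lambda^{-41\kappa}$, determine $\Delta_{4\kappa}$ to within $\Lambda^{-15\kappa}$. They therefore determine $DT$ to within $2\Lambda^{-15\kappa}\le|D|d^{-\kappa}$.

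It remains to eliminate $D$. We repeat the computation with the same $B_0$ for the instance in which every site has a single tile with all labels equal to $1$. This instance has exactly one tiling, so we obtain $D$ to within $|D|d^{-\kappa}$. The quotient of the two results is within $2(n^\kappa+1)d^{-\kappa}<1/2$ of $T$, and rounding recovers $T$. ∎

### 5.2. Proofs of the Main Theorems

We combine Proposition 5.1 with Proposition 4.1 for $J=\lceil4100\kappa/\alpha\rceil$. Since $Nd\le d^{2/\alpha}$, this choice ensures $d^{-J/50}\le(Nd)^{-41\kappa}$. The hypotheses of both propositions hold if

$$\kappa\le n\le L^{1/3}\quad\text{and}\quad\varepsilon\le d^{-C\kappa},\qquad\text{where }C=42000/\alpha^2.\tag{13}$$

*Proof of Theorem 2.2.* Counting the $k$-cliques of a graph with $v\ge k\ge3$ vertices, where $k$ is part of the input, is a standard #P-hard problem. We use its usual encoding as a tiling instance on the $k\times k$ torus. A tile $(u,u')$ assigns the label $u$ to both horizontal edges and the label $u'$ to both vertical edges. Diagonal sites allow the pairs with $u=u'$, and the other sites allow the pairs of adjacent vertices. Tilings then correspond to ordered $k$-cliques, and we may take $\kappa=k^2$ and $n=v^2$.

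For $\varepsilon=\exp(-d^\gamma)$, condition (13) holds if $d$ is a sufficiently large polynomial in $n$. By taking medians of independent repetitions in Proposition 4.1, we obtain all $32\kappa$ required values of $M$ with probability at least $0.9$. Proposition 5.1 then yields the number of cliques. ∎

*Proof of Theorem 2.3.* We use the lower bound of Marx (2010) in the form given by Karthik et al. (2023, Theorem 1.5). It concerns binary constraint satisfaction problems with alphabet $\Sigma$ on 3-regular simple bipartite graphs with $k$ vertices. There are $c_1,k_0>0$ such that, for any fixed even $k\ge k_0$, deciding satisfiability in time $O(|\Sigma|^{c_1k/\log k})$ refutes the exponential time hypothesis. As the proof is a deterministic reduction, a bounded-error algorithm with this running time refutes rETH.

Suppose that a $(d^{-K},\rho)$-solver exists, and let $k$ be the largest even integer not exceeding $K/C$. We may assume that $|\Sigma|$ is large, and we treat each connected component of the constraint graph separately. A component has an even number $\kappa\le k$ of vertices.

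We make the component 4-regular by pairing its vertices with additional edges, which always carry the label $1$. An original edge is labelled by a pair of values that satisfies its constraint. A tile consists of three such pairs that agree on the value of its site. There are at most $n_0=|\Sigma|^4$ tiles per site, and tilings correspond to satisfying assignments. We set $n=n_0^2$ and $d=\lceil n^{3000/\alpha}\rceil$, decreasing $\alpha$ beforehand if necessary so that $1/\alpha$ is an integer. Then (13) holds.

Because the solver may be wrong most of the time, we search for a tiling that can be verified. To this end, we first isolate one in the manner of Valiant and Vazirani (1986). At each site, choose $j\in[\lceil\log_2n_0\rceil+1]$ uniformly and retain each tile independently with probability $2^{-j}$. For any fixed nonempty set of tiles, exactly one member survives with probability $\Omega(1/\log n)$. Apply this site by site to the tiles that occur in a surviving tiling. If a tiling exists, then exactly one survives with probability at least $(\log n)^{-O(k)}$.

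Suppose that this happens. If we repeat the $j$-th tile of one site $j$ times, for every $j$, then the number of tilings becomes the index of the tile used at that site. The resulting list has at most $n$ entries. So $\kappa$ applications of Proposition 5.1 recover the tiling. They require $32\kappa^2$ independent applications of Proposition 4.1, all of which succeed with a probability bounded below in terms of $k$, $\alpha$ and $\rho$.

We repeat the whole procedure $(\log n)^{O(k)}$ times and accept only a verified tiling. If the solver runs in time $O(d^{cK/\log K})$, this decides satisfiability with bounded error in time

$$\big(d^{cK/\log K}+d^{C'}\big)(\log d)^{O(k)},$$

where $C'$ depends on neither $K$ nor $\rho$. As $d=|\Sigma|^{24000/\alpha}$ and $K\le C(k+2)$, this is $O(|\Sigma|^{c_1k/\log k})$ when $c$ is small and $K$ is large. This contradicts rETH. ∎

## Appendix A. Interpolation with Errors

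Part (ii) of the next lemma is a robust version of the Berlekamp–Welch algorithm. Bouland et al. (2021) give such a decoder using an NP oracle, and Quek (2025) gives one that runs in polynomial time. We include a proof of the form needed above.

**Lemma A.1 (Stable interpolation).** Let $x_j=j/m$ for $j\in[m]$.

(i) If a polynomial $p$ of degree less than $l$ satisfies $|p(x_j)|\le\eta$ at $l$ of these nodes, then $\|p\|_1\le22^m\eta$.

(ii) Let rational numbers $v_1,\dots,v_m,\eta$ and integers $k,b\ge0$ with $k+2b<m$ be given. Suppose that a real polynomial $p$ of degree at most $k$ satisfies $|p(x_j)-v_j|\le\eta$ for all but at most $b$ indices. Then one can compute in polynomial time a polynomial $\hat p$ of degree at most $k$ with $\|p-\hat p\|_1\le200^m\eta$.

*Proof.* The numerator of a Lagrange basis polynomial has norm at most $2^{l-1}$. Its denominator has modulus at least $i!\,(l-1-i)!/m^{l-1}\ge(l-1)!/(2m)^{l-1}$ for some $i$. Each basis polynomial thus has norm at most $(4e)^m$. As $m(4e)^m\le22^m$, assertion (i) follows.

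For (ii), we find polynomials $E$ and $P$ of degrees at most $b$ and $k+b$, respectively, such that

$$|P(x_j)-v_jE(x_j)|\le m\eta\qquad\forall j\in[m],$$

where all coefficients of $E$ lie in $[-1,1]$ and one of them equals $1$. This amounts to solving $b+1$ linear programs. One of them is feasible, since we may let $E$ vanish at the exceptional nodes and take $P=pE$.

For any solution, $|P-pE|\le2m\eta$ at $m-b>k+b$ of the nodes. Hence $\|P-pE\|_1\le2m\,22^m\eta$ by (i). A further linear program finds $\hat p$ minimizing $\|P-\hat pE\|_1$, so that $\|(p-\hat p)E\|_1\le4m\,22^m\eta$. Finally, Mahler's inequality $\|f\|_1\|g\|_1\le2^{\deg f+\deg g}\|fg\|_1$ and $\|E\|_1\ge1$ give $\|p-\hat p\|_1\le4m\,44^m\eta\le200^m\eta$. ∎

## Appendix B. Two Random Atoms

*Proof of Proposition 2.4.* We may work with the truncated atoms. Put $w=y_1-y_2$ and $S=w^\top(x-\frac12\mathbf 1)$ with $x\sim\mu$. As $S$ is symmetric, the last term of (3) equals $\min_{t}\mathbb E|S+t|=\mathbb E|S|$. Moreover,

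$$\mathbb E|S|=\frac2\pi\int_0^\infty\frac{1-\chi(t)}{t^2}\,\mathrm dt,\qquad\chi(t)=\prod_{j=1}^d\frac{\sin(w_jt/2)}{w_jt/2}.$$

Each $|w_j|$ is at least $1/4$ with probability $9/16+o(1)$. So with probability $1-o(1)$ at least $d/2$ of them are, and then $|\chi(t)|\le2^{-d/2}$ for $t\ge16$. The integral over $[16,\infty)$ is thus within $2^{-d/2}/16$ of $1/16$.

As $|S|\le d/2$, the Taylor coefficient of $\chi$ of order $k$ has modulus at most $(d/2)^k/k!$. Truncation at degree $50d$ therefore changes the integral over $[0,16]$ by at most $2^{-d}$. The truncated series is obtained by multiplying $d$ polynomials with rational coefficients, and it can be integrated term by term in polynomial time. ∎
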